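\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\renewcommand{\labelenumii}{\rm(\alph{enumii})}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\bar x}
\newcommand{\C}{\mathcal C}
\newcommand{\vp}{\varphi}
\newcommand{\hp}{\widehat\varphi}
\newcommand{\tp}{\widetilde\varphi}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Transversality Properties:\\ Exact Thresholds for the Convergence of Projection Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
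We determine which nonlinear transversality properties force projection methods to converge on arbitrary closed sets. Let $\vp$ be any gauge and $\hp$ its envelope, which coincides with $\vp$ near $0$ for power gauges of order between $1/2$ and $1$. Alternating projections converge locally for every $\vp$-transversal pair of closed sets in a Hilbert space if and only if $\hp(t)/t\in L^4(0,1)$. For under-relaxed and for averaged projections, the exact condition is $\hp(t)/t\in L^3(0,1)$. When the latter fails, there is a $\vp$-transversal pair in $\R^3$ on which no method built from projections and affine combinations converges locally. In the H\"older setting the critical orders are $3/4$ and $2/3$, while $1/2$ is the critical order for the absence of spurious fixed points. For alternating projections, with or without relaxation, we also find the optimal convergence rates.
\end{abstract}

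\section{Introduction}\label{S1}

Sets are transversal at a common point if small translations near this point can neither destroy their intersection nor move it far. A principal use of this property is in the analysis of algorithms for finding a point in the intersection. The model result is due to Drusvyatskiy, Ioffe and Lewis \cite{DIL}: alternating projections between two transversal closed sets converge locally at a linear rate, with no assumption on the sets individually.

Kruger and Thao \cite{KT} studied H\"older versions of transversality. Cuong and Kruger \cite{CK,CKd} replaced the linear estimate by an arbitrary gauge $\vp$ and obtained metric, slope and dual conditions for the resulting property. Although algorithms are among the motivations of this theory, it leaves a basic question open: \emph{for which gauges does the convergence theorem survive?} We answer this question for all gauges.

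Throughout, $\Omega_1,\ldots,\Omega_n$ $(n\ge2)$ are closed subsets of a real Hilbert space $X$, and $\bx\in\cap_{i=1}^n\Omega_i$. A \emph{gauge} is a continuous strictly increasing bijection of $\R_+$. The family of all gauges is denoted by $\C$.

\begin{definition}[{\cite[Definition 2.1(iii)]{CK}}]\label{D1}
Let $\vp\in\C$. The collection $\{\Omega_1,\ldots,\Omega_n\}$ is \emph{$\vp$-transversal} at $\bx$ with $\delta_1>0$ and $\delta_2>0$ if, whenever $\omega_i\in\Omega_i\cap B_{\delta_2}(\bx)$, $x_i\in X$ and $\vp(\max_i\|x_i\|)<\rho<\delta_1$, there is a $w\in X$ such that
\[
\|w\|<\rho\quad\text{and}\quad\omega_i+x_i+w\in\Omega_i\quad(i=1,\ldots,n).
\]
If $\vp(t)=\alpha^{-1}t^q$ for some $\alpha>0$, the collection is \emph{transversal of order $q$}.
\end{definition}

Let $P_i(x)$ be the set of points of $\Omega_i$ nearest to $x$. For a pair of sets and $\lambda\in\,]0,1]$, consider the iteration
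\begin{equation}\label{AP}
a_k\in P_1(x_k),\qquad x_{k+1}\in P_2\big((1-\lambda)x_k+\lambda a_k\big).
\end{equation}
It is the method of \emph{alternating projections} if $\lambda=1$, and its \emph{under-relaxed} version if $\lambda<1$. For $n$ sets, the method of \emph{averaged projections} is
\begin{equation}\label{AV}
a_{k,i}\in P_i(x_k)\quad(i=1,\ldots,n),\qquad x_{k+1}=\frac1n\sum_{i=1}^na_{k,i}.
\end{equation}
A method \emph{converges locally} if every sequence that it generates from a point close enough to $\bx$ converges in norm to a point of $\cap_i\Omega_i$. In infinite dimensions projections need not exist, and our statements apply to all sequences which can be generated.

To speak of all projection methods at once, denote by $V(x_0)$ the smallest closed affine subspace $V$ which contains $x_0$ and satisfies $P_i(V)\subset V$ for all $i$. A method that starts at $x_0$ and forms new points by projections and affine combinations never leaves $V(x_0)$, however its coefficients are chosen. This covers \eqref{AP}, \eqref{AV}, the Douglas--Rachford method, and their extrapolated, inertial and anchored variants.

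Given $\vp\in\C$ and $m\in\{3,4\}$, set
\begin{equation}\label{env}
\hp(t):=\inf_{\tau>0}\max\{\vp(\tau),\tau\}\,\max\Big\{\frac t\tau,\sqrt{\frac t\tau}\Big\},
\qquad
I_m(\vp):=\int_0^1\Big(\frac{\hp(t)}t\Big)^m dt.
\end{equation}
The envelope $\hp$ is only needed for irregular gauges; see Proposition~\ref{Penv}.

\begin{theorem}\label{Tmain}
Let $\vp\in\C$.
\begin{enumerate}
\item The following conditions are equivalent:
\begin{enumerate}
\item $I_4(\vp)<\infty$;
\item alternating projections converge locally for every $\vp$-transversal pair;
\item alternating projections converge locally for every $\vp$-transversal pair in $\R^3$.
\end{enumerate}
\item Let $\lambda\in\,]0,1[$. The following conditions are equivalent:
\begin{enumerate}
\item $I_3(\vp)<\infty$;
\item method \eqref{AP} converges locally for every $\vp$-transversal pair;
\item alternating projections converge locally for every $\vp$-transversal pair with $\Omega_2$ convex;
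\item averaged projections converge locally for every $\vp$-transversal collection;
\item for every $\vp$-transversal pair in $\R^3$, the subspace $V(x_0)$ meets $\Omega_1\cap\Omega_2$ for all $x_0$ near $\bx$.
\end{enumerate}
\item The following conditions are equivalent:
\begin{enumerate}
\item $\liminf_{t\downarrow0}\vp(t)/\sqrt t=0$;
\item for every $\vp$-transversal pair, all points $x$ near $\bx$ with $x\in P_2(P_1(x))$ belong to $\Omega_1\cap\Omega_2$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Thus, transversality of order $q$ guarantees local convergence of alternating projections exactly when $q>3/4$. An arbitrarily small amount of damping lowers the threshold to $2/3$, and no projection method can lower it further. Spurious fixed points are excluded exactly when $q>1/2$.

We next compare this with earlier work. Under linear transversality, local convergence of alternating projections was proved for manifolds in \cite{LM}, for pairs with one super-regular set in \cite{LLM}, and for arbitrary closed pairs in \cite{DIL}, where the weaker intrinsic transversality suffices. Averaged projections for arbitrary closed sets are treated in \cite{LLM}. The nonlinear results known to us need further structure. The sets are convex in \cite{BLY,BLT,LL}, where H\"older or more general error bounds are used. A Kurdyka--\L ojasiewicz inequality is assumed in \cite{ABRS,ABS}. Noll and Rondepierre \cite{NR} combine a nonlinear angle condition with H\"older regularity of one of the sets. We know of no earlier convergence theorem for arbitrary closed sets under a nonlinear transversality property alone, nor of any of the three thresholds.

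Several ideas below are borrowed. For $q=1$, our estimate for the decrease of the gap is, up to constants, that of \cite{DIL}. Passing from such an estimate to finite length is \L ojasiewicz's argument, as used in \cite{ABRS,ABS,NR}. Bauschke and Noll \cite{BN} placed points on a spiral to obtain a circle of cluster points; the new difficulty is to do this for a transversal pair. Confining the iterates to a subspace is the usual device for lower bounds in optimization \cite{Nes}.

We write $B_\delta(x)$ for the open ball, $d(x,\Omega)$ for the distance to a set, and $\alpha_+:=\max\{\alpha,0\}$. Products carry the Hilbert norm.

Section~\ref{S2} collects the required facts about gauges. Section~\ref{S3} contains the convergence theorems and their H\"older versions. Section~\ref{S4} gives the counterexamples, completes the proof of Theorem~\ref{Tmain}, and establishes the optimality of the rates.

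\section{Definitions and Basic Relations}\label{S2}

\begin{definition}
A gauge $\vp$ is \emph{admissible}, written $\vp\in\C^*$, if on $]0,\infty[$ the function $\vp(t)/t$ is nonincreasing and at least $1$, and the function $\vp(t)^2/t$ is nondecreasing.
\end{definition}

An admissible gauge satisfies $t\le\vp(t)$ and $\vp(2t)\le2\vp(t)$. The two monotonicity properties are preserved by maxima, minima and positive multiples.

\begin{proposition}\label{Penv}
Let $\vp\in\C$ and $\vp_+(t):=\max\{\vp(t),t\}$.
\begin{enumerate}
\item $\hp\in\C^*$ and $\hp\le\vp_+$. If $\vp\in\C^*$, then $\hp=\vp$.
\item If $\vp$ satisfies the admissibility conditions on some interval $]0,t_0]$ and $\vp(t)^2/t\to0$ as $t\downarrow0$, then $\hp=\vp$ near $0$.
\item $\hp(t)^2/t\to0$ as $t\downarrow0$ if and only if $\liminf_{t\downarrow0}\vp(t)/\sqrt t=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Each function of $t$ under the infimum in \eqref{env} is admissible. Hence $\hp(t)\ge t$ and $\sqrt{t'/t}\le\hp(t')/\hp(t)\le t'/t$ for $0<t<t'$. Taking $\tau=t$ gives $\hp\le\vp_+$. It follows that $\hp\in\C^*$. If $\vp\in\C^*$, every term under the infimum is at least $\vp(t)$.

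(ii) Let $t$ be small. The terms with $\tau\le t_0$ are at least $\vp(t)$, as in (i). The others are at least $\sqrt{t_0t}\ge\vp(t)$.

(iii) The `if' part follows from $\hp\le\vp_+$ and the monotonicity of $\hp(t)^2/t$. If the lower limit is positive, then $c:=\inf_\tau\vp_+(\tau)/\sqrt\tau>0$, and $\hp(t)\ge c\sqrt t$.
\end{proof}

With $\vp\in\C$ we associate the functions
\[
s(t):=\frac{\hp(t)^2}{t},\qquad T(\sigma):=\sup\{t>0\mid s(t)\le\sigma\},\qquad
\Phi_m(h):=\int_0^h\Big(\frac\sigma{T(\sigma)}\Big)^{m/2-1}d\sigma,
\]
where $\sup\emptyset:=0$ and $\sigma/0:=\infty$. The function $T$ is nondecreasing, and $T(\sigma)\le\sigma$ because $s(t)\ge t$. If $s(0+)=0$, then for all $\sigma>0$
\begin{equation}\label{Tprop}
T(\sigma)>0,\qquad \hp(T(\sigma))^2=\sigma T(\sigma),\qquad
\frac\sigma{T(\sigma)}=\Big(\frac{\hp(T(\sigma))}{T(\sigma)}\Big)^2.
\end{equation}
In particular, \emph{$\sigma/T(\sigma)$ is nonincreasing}. It will turn out that $T$ measures the guaranteed decrease of the gap in one step, and $\Phi_m$ the length of a trajectory.

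\begin{proposition}\label{Pint}
For $m\in\{3,4\}$ and $h>0$,
\[
\Phi_m(h)=\Big(1-\frac2m\Big)\int_0^\infty\Big(\frac{\min\{s(t),h\}}t\Big)^{m/2}dt.
\]
Consequently, $\Phi_m(h)<\infty$ if and only if $I_m(\vp)<\infty$, and in this case $s(0+)=0$.
\end{proposition}

\begin{proof}
Put $\kappa:=m/2-1$. We have $T(\sigma)^{-\kappa}=\kappa\int_{T(\sigma)}^\infty t^{-\kappa-1}dt$, and $T(\sigma)<t$ if and only if $\sigma<s(t)$. Tonelli's theorem gives the identity. The integral converges at infinity. If $s(0+)>0$, both it and $I_m(\vp)$ diverge at $0$. Otherwise its integrand equals $(\hp(t)/t)^m$ near $0$.
\end{proof}

The next lemma is the only consequence of transversality that we use.

\begin{lemma}\label{Labs}
Let $\{\Omega_1,\ldots,\Omega_n\}$ be $\vp$-transversal at $\bx$ with $\delta_1$ and $\delta_2$, let $s(0+)=0$, and set $\delta:=\min\{\delta_1,\delta_2/4\}$. For every $\sigma\in\,]0,\delta/8[$ there is a $t\in[T(\sigma),4\sigma]$ such that
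\[
d\Big(0,\bigcap_{i=1}^n(\Omega_i-\omega_i-x_i)\Big)\le2\sqrt{\sigma t}
\]
for all $\omega_i\in\Omega_i\cap B_{2\delta}(\bx)$ and $x_i\in X$ with $\|x_i\|\le t$ $(i=1,\ldots,n)$.
\end{lemma}

\begin{proof}
Let $t_0:=T(\sigma)$. By \eqref{Tprop} and \eqref{env}, there is a $\tau>0$ such that
\[
\frac{\vp_+(\tau)^2}\tau\max\Big\{\frac{t_0}\tau,1\Big\}\le2\sigma.
\]
Put $k:=\lceil t_0/\tau\rceil\le2\max\{t_0/\tau,1\}$, $t:=k\tau\ge t_0$ and $r:=k\vp_+(\tau)$. Then $r^2\le4\sigma t$ and $t\le r$, so $t\le r\le4\sigma$. Take any $\rho\in\,]\vp_+(\tau),\delta_1[$ with $t+k\rho<\delta$. Apply Definition~\ref{D1} $k$ times in succession, each time with the vectors $x_i/k$. This yields $w_1,\ldots,w_k$ of norm less than $\rho$ with
\[
\omega_i+\frac jkx_i+w_1+\cdots+w_j\in\Omega_i\qquad(j=1,\ldots,k).
\]
Each application is legitimate since all these points lie in $B_{3\delta}(\bx)\subset B_{\delta_2}(\bx)$. The distance in question is therefore less than $k\rho$. Let $\rho\downarrow\vp_+(\tau)$.
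\end{proof}

The following example shows that nonlinear transversality is compatible with very rough sets. It is used again in Section~\ref{S4}.

\begin{example}\label{Ehorn}
Let $\vp\in\C^*$ and $\psi:=\vp^{-1}$. For $c\in\R^2$ and $\eps=\pm1$, define the \emph{horn} with vertex $c$:
\[
H(c,\eps):=\{(p,y)\in\R^2\times\R\mid\eps y\ge0,\ \|p-c\|\le\psi(|y|)\}.
\]
Let $\Omega_1$ be any closed union of horns, and $\Omega_2:=E\times\R$ with any closed $E\subset\R^2$. Then $\{\Omega_1,\Omega_2\}$ is $5\vp$-transversal at each common point, with arbitrary $\delta_1$ and $\delta_2$.
\end{example}

\begin{proof}
Since $\psi(\rho)/\rho$ is nondecreasing, $\psi$ is superadditive. Let $\omega_1=(p,y)\in H(c,\eps)\subset\Omega_1$, $\omega_2\in\Omega_2$, $t:=\max_i\|x_i\|$ and $x_1-x_2=(p',y')$. Set $w:=-x_2+(0,\eps\vp(2t)-y')$. Then $\omega_2+x_2+w\in\Omega_2$. The point $\omega_1+x_1+w=(p+p',y+\eps\vp(2t))$ lies in $H(c,\eps)$ because
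\[
\|p+p'-c\|\le\psi(|y|)+2t\le\psi(|y|+\vp(2t)).
\]
Finally, $\|w\|\le3t+\vp(2t)\le5\vp(t)$.
\end{proof}

\section{Sufficient Conditions}\label{S3}

In this section the collection is $\vp$-transversal at $\bx$, $s(0+)=0$, and $\delta$ is as in Lemma~\ref{Labs}. All the convergence proofs end with the following lemma.

\begin{lemma}\label{Llen}
Let $m\in\{3,4\}$, $I_m(\vp)<\infty$ and $c,C>0$. Suppose that $x_k\in X$ and $\sigma_k\in[0,\|x_k-\bx\|]$ satisfy, whenever $x_k\in B_\delta(\bx)$,
\begin{gather}
\sigma_k-\sigma_{k+1}\ge cT(\sigma_k),\label{dec}\\
\|x_{k+1}-x_k\|\le
\begin{cases}C\sigma_k&\text{if }m=4,\\ C\sqrt{\sigma_k(\sigma_k-\sigma_{k+1})}&\text{if }m=3.\end{cases}\label{step}
\end{gather}
Put $C':=Cc^{1-m/2}$. If $\|x_0-\bx\|+C'\Phi_m(\|x_0-\bx\|)<\delta$, then the sequence stays in $B_\delta(\bx)$, $\sigma_k\to0$, and $x_k$ converges to a point $x^*$ with $\|x_k-x^*\|\le C'\Phi_m(\sigma_k)$.
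\end{lemma}

\begin{proof}
Let $x_k\in B_\delta(\bx)$ and $\sigma_k>0$. By \eqref{dec}, $(\sigma_k-\sigma_{k+1})/(cT(\sigma_k))\ge1$. Multiply the right-hand side of \eqref{step} by the power $m/2-1$ of this number. As $\sigma/T(\sigma)$ is nonincreasing,
\[
\|x_{k+1}-x_k\|\le C'(\sigma_k-\sigma_{k+1})\Big(\frac{\sigma_k}{T(\sigma_k)}\Big)^{m/2-1}
\le C'\big(\Phi_m(\sigma_k)-\Phi_m(\sigma_{k+1})\big).
\]
The outer inequality also holds if $\sigma_k=0$. By induction, the sequence stays in $B_\delta(\bx)$, and summation gives convergence and the estimate. Since $T$ is positive and nondecreasing on $]0,\infty[$, \eqref{dec} forces $\sigma_k\to0$.
\end{proof}

\subsection{Alternating Projections}

Transversality prevents the two sets from being touched by large empty balls from opposite directions. The next lemma quantifies this.

\begin{lemma}\label{Lball}
Let $a\in\Omega_1\cap B_{2\delta}(\bx)$, $b\in\Omega_2\cap B_{2\delta}(\bx)$, $\|e\|=1$ and $0<R<\delta$. If
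\[
d(a+Re,\Omega_1)=R\quad\text{and}\quad d(b-Re,\Omega_2)=R-\eta,
\]
then $\eta\ge T(R/8)$.
\end{lemma}

\begin{proof}
If $a+u\in\Omega_1$ and $b+v\in\Omega_2$, then $\|u-Re\|^2\ge R^2$ and $\|v+Re\|^2\ge R^2-2R\eta$. Adding these inequalities, we get
\begin{equation}\label{twoballs}
2R\langle u-v,e\rangle\le\|u\|^2+\|v\|^2+2R\eta.
\end{equation}
Apply Lemma~\ref{Labs} with $\sigma:=R/8$, $x_1:=te$ and $x_2:=-te$. It allows us to take $u=w+te$ and $v=w-te$, with $\|w\|^2$ exceeding $4\sigma t$ by arbitrarily little. Hence
\[
4Rt\le2t^2+8\sigma t+2R\eta\le16\sigma t+2R\eta=2Rt+2R\eta,
\]
and $\eta\ge t\ge T(\sigma)$.
\end{proof}

\begin{theorem}\label{TAP}
Let $(x_k)$ be generated by \eqref{AP} with $\lambda\in\,]0,1]$, and put $d_k:=d(x_k,\Omega_1)$.
\begin{enumerate}
\item If $x_k\in\Omega_2\cap B_\delta(\bx)$, then
\begin{equation}\label{descent}
d_k^2-d_{k+1}^2\ge d_k\,T\Big(\frac{\lambda d_k}8\Big)+\frac{1-\lambda}\lambda\|x_{k+1}-x_k\|^2.
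\end{equation}
\item Let $m:=3$ if $\lambda<1$ or $\Omega_2$ is convex, and $m:=4$ otherwise. If $I_m(\vp)<\infty$, then the method converges locally, and the limit $x^*$ satisfies $\|x_k-x^*\|\le C'\Phi_m(d_k)$ for $k\ge1$, where $C'$ depends only on $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $d_k=0$, the sequence is stationary. Let $d_k>0$, and set
\[
e:=\frac{x_k-a_k}{d_k},\qquad R:=\lambda d_k,\qquad z:=(1-\lambda)x_k+\lambda a_k=x_k-Re.
\]
We have $d_k\le\|x_k-\bx\|<\delta$, so $a_k\in B_{2\delta}(\bx)$. The point $a_k+Re$ lies between $x_k$ and its projection $a_k$, so $d(a_k+Re,\Omega_1)=R$. Write $\|x_{k+1}-z\|=d(z,\Omega_2)=R-\eta$, where $0\le\eta\le R$. By Lemma~\ref{Lball}, $\eta\ge T(R/8)$. On the other hand,
\[
(1-\lambda)\|x_{k+1}-x_k\|^2+\lambda\|x_{k+1}-a_k\|^2=(R-\eta)^2+\lambda(1-\lambda)d_k^2\le\lambda d_k^2-\lambda d_k\eta.
\]
Since $d_{k+1}\le\|x_{k+1}-a_k\|$, this proves \eqref{descent}.

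(ii) We have $x_1\in\Omega_2$ and $\|x_1-\bx\|\le4\|x_0-\bx\|$, so we may start at $x_1$. Put $\sigma_k:=\lambda d_k/8$. Since $d_k^2-d_{k+1}^2\le2d_k(d_k-d_{k+1})$, inequality \eqref{descent} gives \eqref{dec} with $c=\lambda/16$. If $\lambda<1$, it also gives \eqref{step} with $m=3$. Let $\lambda=1$. Then $\|x_{k+1}-x_k\|\le2d_k$, which is \eqref{step} with $m=4$. If $\Omega_2$ is convex, then $\|x_{k+1}-x_k\|^2\le d_k^2-\|x_{k+1}-a_k\|^2\le d_k^2-d_{k+1}^2$, which gives \eqref{step} with $m=3$. Now apply Lemma~\ref{Llen}. The limit is in $\Omega_1\cap\Omega_2$ because the sets are closed and $d_k\to0$.
\end{proof}

\subsection{Averaged Projections}

Put $D(x):=\big(\frac1n\sum_{i=1}^nd(x,\Omega_i)^2\big)^{1/2}$.

\begin{theorem}\label{TAV}
Let $(x_k)$ be generated by \eqref{AV}, and put $\sigma_k:=D(x_k)/(8\sqrt n)$.
\begin{enumerate}
\item If $x_k\in B_\delta(\bx)$, then
\begin{equation}\label{grad}
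D(x_k)^2-D(x_{k+1})^2\ge\|x_{k+1}-x_k\|^2\ge\sigma_kT(\sigma_k).
\end{equation}
\item If $I_3(\vp)<\infty$, then the method converges locally, and $\|x_k-x^*\|\le C'\Phi_3(\sigma_k)$, where $C'$ depends only on $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Drop the index $k$, and write $D:=D(x)$ and $p:=x_{k+1}-x$. The first inequality follows from $\frac1n\sum_i\|x+p-a_i\|^2=D^2-\|p\|^2$. For the second one, assume $D>0$. Let $t$ be given by Lemma~\ref{Labs}, and put
\[
r:=2\sqrt{\sigma t},\qquad M:=\max_i\|x-a_i\|\in[D,\sqrt nD],\qquad\tau:=t/M\le1.
\]
Apply that lemma with $\omega_i:=a_i$ and the translations $\tau(x-a_i)$. We obtain vectors $w$, of norm exceeding $r$ by arbitrarily little, with $a_i+\tau(x-a_i)+w\in\Omega_i$. Since $a_i$ is nearest to $x$,
\[
\|(1-\tau)(a_i-x)+w\|^2\ge\|a_i-x\|^2\qquad(i=1,\ldots,n).
\]
Averaging over $i$ gives $2(1-\tau)\langle p,w\rangle+\|w\|^2\ge\tau(2-\tau)D^2$. Therefore
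\[
2r\|p\|+r^2\ge\tau D^2\ge\frac{tD}{\sqrt n}=2r^2,
\]
and $\|p\|\ge r/2\ge\sqrt{\sigma T(\sigma)}$.

(ii) The left-hand side of \eqref{grad} is at most $128n\,\sigma_k(\sigma_k-\sigma_{k+1})$. This yields both \eqref{dec} and \eqref{step} with $m=3$, and Lemma~\ref{Llen} applies.
\end{proof}

For power gauges, the two theorems give explicit rates.

\begin{corollary}\label{CH}
Let the collection be transversal of order $q\in\,]\frac12,1[$ at $\bx$, and let $x_0$ be near $\bx$.
\begin{enumerate}
\item If $q>\frac34$, alternating projections converge, and $\|x_k-x^*\|=O\big(k^{-\frac{4q-3}{2-2q}}\big)$.
\item If $q>\frac23$, under-relaxed and averaged projections converge, as do alternating projections with $\Omega_2$ convex, and $\|x_k-x^*\|=O\big(k^{-\frac{3q-2}{2-2q}}\big)$.
\end{enumerate}
For $q=1$, all these methods converge linearly.
\end{corollary}

\begin{proof}
Let $\gamma:=1/(2q-1)$. Near $0$, the functions $T(\sigma)$, $\Phi_4(\sigma)$ and $\Phi_3(\sigma)$ are constant multiples of $\sigma^\gamma$, $\sigma^{(4q-3)\gamma}$ and $\sigma^{(3q-2)\gamma}$, the last two in the respective ranges of $q$. If $q<1$, then $\gamma>1$. By \eqref{dec} and convexity, $\sigma_k^{1-\gamma}$ increases by at least a positive constant at each step, unless the method terminates. Hence $\sigma_k=O(k^{-1/(\gamma-1)})$, and $\gamma/(\gamma-1)=1/(2-2q)$. If $q=1$, then $T$, $\Phi_3$ and $\Phi_4$ are linear near $0$.
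\end{proof}

\begin{remark}
\begin{enumerate}
\item In the notation of the proof of Theorem~\ref{TAV}, $D(x+\tau p)^2\le D^2-\tau(2-\tau)\|p\|^2$ for $\tau>0$. So the slope of $D$ at $x$ is at least $\|p\|/D$. In finite dimensions, transversality of order $q\in\,]\frac12,1[$ therefore implies a \L ojasiewicz inequality: near $\bx$, the slope of $D$ is at least a positive multiple of $D^{(1-q)/(2q-1)}$. This necessary condition complements the sufficient slope conditions in \cite[Section~4]{CK}.

\item For $\vp\in\C^*$, Theorem~\ref{TAP} holds, with other constants, under a weaker hypothesis. It suffices that, for all $a\in\Omega_1$ and $b\in\Omega_2$ near $\bx$ and all $t\in\,]0,\|a-b\|[$, one can move $a$ and $b$ within their sets by at most $\vp(t)$ so that their distance drops by at least $t$. Indeed, Lemma~\ref{Lball} is used only with $e=(b-a)/\|b-a\|$ and $R\le\|b-a\|$. Taking $t=T(R/8)$, we get $\langle u-v,e\rangle\ge t$ in \eqref{twoballs}, whence $\eta\ge7t/8$. This hypothesis is a nonlinear analogue of tangential transversality \cite{BKR}.

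\item By Lemma~\ref{Lball}, a pair that is transversal of order $q>1/2$ has no opposite nonzero proximal normals at $\bx$. If both sets are prox-regular subsets of a Euclidean space, it is then linearly transversal. The orders between $1/2$ and $1$ thus concern rougher sets, such as those in Example~\ref{Ehorn}.
\end{enumerate}
\end{remark}

\section{Necessary Conditions}\label{S4}

Both constructions in this section are in $\R^3$. Multiplying the sets by a Hilbert space transfers them to any higher dimension.

\subsection{Arbitrary Projection Methods}

In the first construction, $\Omega_1$ is the complement of a sequence of thin tunnels, and $\Omega_2$ is a plane through their axes. Solutions lie just beside each tunnel, but projections do not detect them.

\begin{proposition}\label{Ptun}
Let $\vp\in\C^*$. There exist a closed set $\Omega_1\subset\R^3$ and a plane $\Omega_2$ with $0\in\Omega_1\cap\Omega_2$, planes $V_j$, and points $z_j\in V_j\cap\Omega_2$ tending to $0$, such that:
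\begin{enumerate}
\item $\{\Omega_1,\Omega_2\}$ is $8\vp$-transversal at each common point, with arbitrary $\delta_1$ and $\delta_2$;
\item $P_1(V_j)\cup P_2(V_j)\subset V_j$;
\item if $I_3(\vp)=\infty$, then $V_j\cap\Omega_1\cap\Omega_2=\emptyset$;
\item if $s(0+)>0$, then $P_2(P_1(z_j))=\{z_j\}$ and $z_j\notin\Omega_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $j\ge1$ choose $\eps_j\in\,]0,2^{-j-3}]$, with $\eps_j\le s(0+)$ if $s(0+)>0$. Define a continuous even function $h_j:\R\to[0,\eps_j]$ as follows. If $s(0+)>0$, let $h_j\equiv\eps_j$. Otherwise, let
\[
\int_{h_j(u)}^{\eps_j}\sqrt{\frac\sigma{T(\sigma)}}\,d\sigma=|u|\quad\text{if }|u|<\Phi_3(\eps_j),
\qquad h_j(u):=0\quad\text{otherwise}.
\]
Put
\[
f_j(u,v):=\Big(h_j(u)-\frac{(v-2^{-j})^2}{4h_j(u)}\Big)_+,
\]
with $f_j(u,v):=0$ if $h_j(u)=0$. These functions are continuous, are bounded by $\eps_j$, and vanish outside the pairwise disjoint strips $|v-2^{-j}|\le2^{-j-2}$. Hence $f:=\sum_jf_j$ is continuous. Set
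\begin{gather*}
\Omega_1:=\{(u,v,y)\mid|y|\ge f(u,v)\},\qquad\Omega_2:=\{(u,v,y)\mid y=0\},\\
V_j:=\{(u,v,y)\mid v=2^{-j}\},\qquad z_j:=(0,2^{-j},0).
\end{gather*}

(i) We first show that, for all $p=(u,v)\in\R^2$ and $\tau>0$, there is a $p'\in\R^2$ with
\begin{equation}\label{drop}
\|p'-p\|\le3\vp(\tau),\qquad f(p')\le(f(p)-\tau)_+.
\end{equation}
We may assume that $f(p)=f_j(p)>0$. Let $h:=h_j(u)$.

If $h\le2s(\tau)$, move $v$ away from $2^{-j}$ by $2\sqrt{h\tau}\le2\sqrt2\,\vp(\tau)$, stopping earlier if $f_j$ becomes zero. This proves \eqref{drop} in this case.

If $h>2s(\tau)$, then $s(0+)=0$ and $h-\tau>s(\tau)$. Increase $|u|$ until $h_j$ has dropped to $h-\tau$. For $\sigma\ge s(\tau)$ we have $T(\sigma)\ge\tau$, and so $\sqrt{\sigma/T(\sigma)}\le\vp(\tau)/\tau$ by \eqref{Tprop}. The displacement is therefore at most $\vp(\tau)$. The expression under the positive part in $f_j$ drops by at least $\tau$, so \eqref{drop} holds again.

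Now let $\omega_1=(p,y)\in\Omega_1$, $\omega_2\in\Omega_2$, $x_i=(p_i,y_i)$ and $t:=\max_i\|x_i\|>0$. Take $p'$ from \eqref{drop} with $\tau=2t$, and put $w:=(p'-p-p_1,-y_2)$. Then $\omega_2+x_2+w\in\Omega_2$. Also $\omega_1+x_1+w=(p',y+y_1-y_2)\in\Omega_1$, since $|y+y_1-y_2|\ge(f(p)-2t)_+$. Finally, $\|w\|\le3\vp(2t)+2t\le8\vp(t)$.

(ii) The inclusion for $P_2$ is clear. Let $x=(u,2^{-j},y)$ and $(u',v',y')\in\Omega_1$ with $\beta:=|v'-2^{-j}|>0$. We find a point of $\Omega_1\cap V_j$ strictly closer to $x$. By symmetry, we may assume that $y\ge0$ and $y'\ge0$. Let $h:=h_j(u')$. If $y'\ge h$, take $(u',2^{-j},y')$. If $y'<h$, then $h-y'\le\beta^2/(4h)$, and
\[
(h-y)^2-(y'-y)^2\le(h-y')(h+y')\le\beta^2/2<\beta^2.
\]
In this case take $(u',2^{-j},h)$.

(iii) By Proposition~\ref{Pint}, $\Phi_3(\eps_j)=\infty$. Thus $f(u,2^{-j})=h_j(u)>0$ for all $u$.

(iv) Here $\Omega_1\cap V_j$ is given by $|y|\ge\eps_j$. By (ii), $P_1(z_j)=\{(0,2^{-j},\pm\eps_j)\}$.
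\end{proof}

\subsection{Alternating Projections}

A damped step which reduces a gap $d$ by $t$ has length $O(\sqrt{dt})$. An exact step can have length of order $d$, by jumping to another part of the set. The second construction produces such a jump at every step. Let $S$ be the unit circle in $\R^2$.

\begin{proposition}\label{Pspi}
Let $\vp\in\C^*$ satisfy $\vp(t)/t\to\infty$ as $t\downarrow0$, and $\vp(t)\le t^{3/4}$ for small $t$. There exist closed sets $\Omega_1,\Omega_2\subset\R^2\times\R$ containing $S\times\{0\}$, numbers $\ell_k\downarrow0$, and points $b_k\in\R^2$, such that:
\begin{enumerate}
\item $\{\Omega_1,\Omega_2\}$ is $5\vp$-transversal at each common point, with arbitrary $\delta_1$ and $\delta_2$;
\item $\ell_{k+1}=\ell_k-20T(8\ell_k)\ge\ell_k/2$ and $\|b_k\|=1+4\ell_k$, and the polar angle increases from $b_k$ to $b_{k+1}$ by an amount in $[\ell_k,3\ell_k]$;
\item for each $k\ge1$, every sequence of alternating projections starting close enough to $(b_k,0)$ continues as $(b_{k+1},y_{k+1}),(b_{k+2},y_{k+2}),\ldots$, where $y_i\to0$.
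\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a spiral chain.} The assumptions give $s(0+)=0$, $T(\sigma)/\sigma\to0$ as $\sigma\downarrow0$, and $T(\sigma)\ge\sigma^2$ for small $\sigma$. Starting with a small $\ell_0>0$, define
\[
t_k:=T(8\ell_k),\qquad\ell_{k+1}:=\ell_k-20t_k,\qquad l_{2k}:=\ell_k,\qquad l_{2k+1}:=\ell_k-10t_k.
\]
Then $l_\nu\downarrow0$, the sequence $(t_k)$ is nonincreasing, and $l_\nu-l_{\nu+1}\ge l_\nu^2$. Moreover, $l_{\nu+1}/l_\nu\to1$ as $\ell_0\downarrow0$, uniformly in $\nu$.

Place points $c_\nu\in\R^2$ at distance $r_\nu:=1+4l_\nu$ from the origin. Choose the increments $\vartheta_\nu>0$ of their polar angles so that $\|c_{\nu+1}-c_\nu\|=l_\nu$, that is,
\[
l_\nu^2=16(l_\nu-l_{\nu+1})^2+4r_\nu r_{\nu+1}\sin^2(\vartheta_\nu/2).
\]
For $\ell_0\le0.1$ small enough, we have $l_{\nu+1}\ge0.9\,l_\nu$ and $0.9\,l_\nu\le\vartheta_\nu\le1.1\,l_\nu$. We claim that
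\begin{equation}\label{sep}
\|c_\mu-c_\nu\|\ge1.5\,l_\nu\quad\text{if }|\mu-\nu|\ge2,\qquad\text{and}\qquad d(c_\nu,S)=4l_\nu.
\end{equation}
The total angle $\vartheta$ swept between $c_\mu$ and $c_\nu$ is at least $1.7\,l_\nu$. If $\vartheta\le\pi$, the distance is at least $2\sin(\vartheta/2)\ge1.5\,l_\nu$. Suppose $\vartheta>\pi$, and let $i<i'$ be the two indices. Then $l_i+\cdots+l_{i'-1}>1$. Since each $l_{j+1}\le l_j(1-l_j)$, we get $l_{i'}\le l_i/2$. The radii therefore differ by at least $2l_i\ge2l_\nu$. This proves \eqref{sep}.

\emph{Step 2: the sets.} Put $b_k:=c_{2k}$ and $a_k:=c_{2k+1}$, so that (ii) holds. Let $\Omega_1$ be the union of the horns $H_k:=H(a_k,(-1)^k)$, $k\ge0$, and $H(c,\pm1)$, $c\in S$. Let $\Omega_2:=E\times\R$, where $E:=S\cup\{b_0,b_1,\ldots\}$. Both sets are closed, and Example~\ref{Ehorn} gives (i). By \eqref{sep}, for $k\ge1$,
\begin{align}
\|a_k-b_k\|&=\ell_k,&\|c-b_k\|&\ge\ell_k+10t_{k-1}&&\text{for every vertex }c\ne a_k,\label{mar1}\\
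\|b_{k+1}-a_k\|&=\ell_k-10t_k,&\|b-a_k\|&\ge\ell_k&&\text{for every }b\in E\setminus\{b_{k+1}\}.\label{mar2}
\end{align}

\emph{Step 3: one iteration.} Call $x$ a \emph{point of stage $k$} if
\[
x=(b_k,y),\qquad(-1)^ky\le0,\qquad y^2<3\ell_{k-1}t_{k-1}.
\]
We show that one iteration takes such a point to a point of stage $k+1$. Write $\ell:=\ell_k$, and note that $y^2\le6\ell t_{k-1}$. The function $\psi=\vp^{-1}$ satisfies
\begin{equation}\label{psi}
\psi(\rho)\le t_k+\frac{\rho^2}{8\ell}\qquad(\rho\ge0).
\end{equation}
Indeed, if $\psi(\rho)>t_k$, then $\rho^2/\psi(\rho)=s(\psi(\rho))\ge8\ell$.

The point $(a_k,0)\in H_k$ is at squared distance $\ell^2+y^2$ from $x$. Let $(p,y')$ belong to a horn with vertex $c$, and put $L:=\min\{\|c-b_k\|,2\ell\}$. Then
\begin{equation}\label{low}
\|x-(p,y')\|^2\ge L^2-2L\psi(|y'|)+(y'-y)^2.
\end{equation}
Suppose $c\ne a_k$. Then $L^2\ge\ell^2+20\ell t_{k-1}$ by \eqref{mar1}, and $2L\psi(|y'|)\le4\ell t_k+y'^2/2$ by \eqref{psi}. Since $(y'-y)^2-y'^2/2\ge-y^2$, the right-hand side of \eqref{low} is at least
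\[
\ell^2+16\ell t_{k-1}-y^2>\ell^2+y^2.
\]
So every projection $(p,y')$ of $x$ onto $\Omega_1$ lies in $H_k$. For such a point, $L=\ell$ and $yy'\le0$. Now \eqref{low} and \eqref{psi} give
\[
\ell^2+y^2\ge\ell^2-2\ell t_k-\tfrac14y'^2+y'^2+y^2.
\]
Hence $y'^2<3\ell t_k$, and $\|p-a_k\|\le\psi(|y'|)\le2t_k$. By \eqref{mar2}, the distance from $p$ to $b_{k+1}$ is at most $\ell-8t_k$, while the rest of $E$ is at distance at least $\ell-2t_k$. The next iterate is therefore $(b_{k+1},y')$, a point of stage $k+1$.

Finally, $(b_k,0)$ is a point of stage $k$. It is strictly closer to $H_k$ than to the union of the other horns, and its projections satisfy the strict inequality $y'^2<3\ell t_k$. By continuity of distances and outer semicontinuity of $P_1$, both facts persist for nearby starting points. Such points are thus also taken to stage $k+1$, and (iii) follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmain}]
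In each part, condition (a) implies $s(0+)=0$ by Propositions~\ref{Penv}(iii) and~\ref{Pint}, so Section~\ref{S3} applies. Theorems~\ref{TAP} and~\ref{TAV} give (a)$\Rightarrow$(b) in part (i), and (a)$\Rightarrow$(b),(c),(d) in part (ii). Applying \eqref{descent} to a constant sequence gives (a)$\Rightarrow$(b) in part (iii). The implication (b)$\Rightarrow$(c) in part (i) is trivial. In part (ii), (b)$\Rightarrow$(e) holds because the iterates stay in the closed set $V(x_0)$.

Suppose now that (a) fails in one of the parts. Then $\hp(t)/t\to\infty$ as $t\downarrow0$, so $\hp\le\vp$ near $0$. The admissible gauge $\tp(t):=\max\{t,\hp(t)/8\}$ satisfies $8\tp=\hp\le\vp$ near $0$. Hence $8\tp$-transversality implies $\vp$-transversality.

For parts (ii) and (iii), apply Proposition~\ref{Ptun} to $\tp$, with $\bx=0$. If $I_3(\vp)=\infty$, then $I_3(\tp)=\infty$. Thus $V(z_j)\subset V_j$ misses $\Omega_1\cap\Omega_2$, although $z_j\to\bx$ and $\Omega_2$ is convex. Each of (b)--(e) in part (ii) therefore fails. If $\liminf_{t\downarrow0}\vp(t)/\sqrt t>0$, then $\tp(t)^2/t$ is bounded away from $0$, and the points $z_j$ violate (b) in part (iii).

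For part (i), let $I_4(\vp)=\infty$, and use instead the smaller admissible gauge
\[
\tp(t):=\max\big\{t,\min\{\hp(t)/8,\,t^{3/4}\}\big\}.
\]
It satisfies the assumptions of Proposition~\ref{Pspi}. The function $g(t):=(\hp(t)/(8t))^4$ is nonincreasing, so $\sum_j2^{-j}g(2^{-j})=\infty$ by the condensation test. Then also $\sum_j\min\{2^{-j}g(2^{-j}),1\}=\infty$. Since $(\tp(t)/t)^4=\min\{g(t),1/t\}$ near $0$, the same test shows that $I_4(\tp)=\infty$.

Take the sets of Proposition~\ref{Pspi} for $\tp$, and let $T$ and $\Phi_4$ refer to $\tp$. For $\sigma\in[\ell_{k+1},\ell_k]$ we have $16\sigma\ge8\ell_k$. Therefore
\[
\sum_k\ell_k=\frac1{160}\sum_k(\ell_k-\ell_{k+1})\frac{8\ell_k}{T(8\ell_k)}
\ge\frac1{160}\int_0^{\ell_0}\frac{16\sigma}{T(16\sigma)}\,d\sigma=\infty.
\]
The polar angles of $b_k$ thus tend to infinity with increments tending to $0$. Every point $\bx\in S\times\{0\}$ is a cluster point of the starting points $(b_k,0)$. The sequences generated from them have the whole circle $S\times\{0\}$ as their set of cluster points. So (c) fails.
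\end{proof}

When the integrals converge, the same sets give lower bounds for the rates.

\begin{corollary}
The exponent in Corollary~\ref{CH}{\rm(i)} cannot be improved for any $q\in\,]\frac34,1[$. The exponent in Corollary~\ref{CH}{\rm(ii)} cannot be improved for method \eqref{AP}, for any $q\in\,]\frac23,1[$ and $\lambda\in\,]0,1]$, even when $\Omega_2$ is a plane.
\end{corollary}

\begin{proof}
Take $\vp(t):=\max\{t,t^q\}$ and $\gamma:=1/(2q-1)$, so that $T(\sigma)=\sigma^\gamma$ for $\sigma\le1$. We use the following fact. If $h_0>0$ is small and $h_k\ge h_{k+1}\ge h_k-Ch_k^\gamma$, then the increments of $h_k^{1-\gamma}$ are bounded. Hence $h_k\ge ck^{-1/(\gamma-1)}$ for some $c>0$ and all $k\ge1$.

Let $q>3/4$. In Proposition~\ref{Pspi}, this fact applies to $\ell_k$, and the iterates converge to a point $\bx\in S\times\{0\}$. For large $k$, their distance to $\bx$ is at least a multiple of the remaining angle. It is therefore at least a multiple of $\sum_{i\ge k}\ell_i$, and hence of $k^{-(4q-3)/(2-2q)}$.

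Let $q>2/3$. In Proposition~\ref{Ptun}, fix $j$, let $\bx:=(\Phi_3(\eps_j),2^{-j},0)$, and start near $\bx$ at $(u_0,2^{-j},0)$ with $0<u_0<\Phi_3(\eps_j)$. The iterates have the form $x_k=(u_k,2^{-j},0)$. Put $h:=h_j(u_k)>0$ and $\theta:=\sqrt{T(h)/h}$. A projection of $x_k$ onto $\Omega_1$ has the form $(u',2^{-j},\pm h_j(u'))$ with $u'\ge u_k$. The function $h_j$ is $\theta$-Lipschitz on $[u_k,\infty[$, so
\[
(u'-u_k)^2\le h^2-h_j(u')^2\le2h\theta(u'-u_k).
\]
Since $u_{k+1}\in[u_k,u']$, we obtain $h_j(u_{k+1})\ge h-2h\theta^2=h-2h^\gamma$. The fact above thus applies to $h_j(u_k)$. The limit lies in $V_j\cap\Omega_1\cap\Omega_2$. The distance from $x_k$ to this set is $\Phi_3(h_j(u_k))$, which is at least a multiple of $k^{-(3q-2)/(2-2q)}$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The criteria resolve logarithmic corrections. Let $\vp(t)=t^q(\log(1/t))^{-\beta}$ near $0$. For $q=3/4$, convergence of alternating projections is guaranteed exactly when $\beta>1/4$. For $q=2/3$, convergence of some projection method is guaranteed exactly when $\beta>1/3$.
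\item The divergence in Theorem~\ref{Tmain}(i) occurs for bounded sequences, for an open set of starting points, and for every choice of projections. The obstruction in part (ii) applies to all projection methods, but only for starting points in the planes $V_j$. It does not cover methods that add directions not produced by projections, such as random perturbations. We have not determined the convergence thresholds for sets in $\R^2$.
\end{enumerate}
\end{remark}

\end{document}
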